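\documentclass[aps,prl,notitlepage,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\begin{document}

\title{A single formula perfectly quadratizes every 4-variable function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Dattani and Chau that each real-valued
function of 4 bits is the minimum, over 1 auxiliary bit, of a quadratic function
of 5 bits. The original proof uses 4 quadratization formulas and a table of 35
cases. The present proof is also constructive, but it uses 1 formula and no table.
In $\pm1$ variables, the super-quadratic part of the function is a combination of
the five products of four out of five spins. After one choice of signs, the
standard quadratizations of these five products can share their auxiliary
variable. We illustrate the construction on 2 functions that were previously
treated with 2 different formulas.
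\end{abstract}

\maketitle

\section{Introduction}

Degree-4 functions of binary variables have to be minimized in computer vision
\cite{Ishikawa} and in optimization approaches to integer factoring
\cite{Factoring}. Solvers such as QPBO \cite{Rother} and quantum annealers expect
a quadratic objective, so it is common to lower the degree at the price of
auxiliary variables. This technique, called quadratization, goes back to Rosenberg
in 1975 \cite{Rosenberg} and is surveyed in \cite{Book}.

In 2019, Dattani and Chau \cite{DC} showed that 1 auxiliary variable is enough for
any function of 4 bits. Their argument, which is the only earlier one we know of,
starts from 4 formulas. Each is valid on its own range of coefficients, and the
verifications are deferred to an appendix because of their length. Two more lemmas
compute the effect of flipping bits, and a table assigns flips and formulas to 35
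cases.

For a single product of $\pm1$ variables (`spins'), much less work is needed. A
product of four spins has a well-known quadratization with 1 auxiliary variable.
It appears in terms of bits in the work of Anthony, Boros, Crama and Gruber
\cite[Theorem 4.6]{ABCG}, and in terms of spins in that of Rocchetto, Benjamin and
Li \cite[Eq.~(11)]{RBL}. The latter paper, following \cite{LHZ}, also handles a
product of three spins by adding a fourth spin that is held fixed. We borrow these
two ideas, together with bit-flipping \cite{Ishikawa,DC} and the idea, used by
Ramalingam, Russell, Ladick\'y and Torr \cite{RRLT}, of merging auxiliary
variables that always take the same value.

What we add is the following observation. Once a fixed spin is included, the
quartic term and the four cubic terms play identical roles, and all five of their
auxiliary variables can be set by the same majority vote. This gives the proof in
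the next section, which does not rely on any cited result.

\section{Results}

\noindent\textbf{Theorem 1 (Dattani and Chau \cite{DC}): For every
$f:\{0,1\}^4\to\mathbb{R}$ there is a real polynomial $g$ of degree at most 2
such that}
\[
f(b_1,b_2,b_3,b_4)=\min_{b_a\in\{0,1\}}g(b_1,b_2,b_3,b_4,b_a)
\qquad\text{for all }(b_1,b_2,b_3,b_4)\in\{0,1\}^4 .
\]

Such a $g$ is called a `perfect' quadratization. Since equality holds at all 16
inputs, $g$ can also replace $f$ when $f$ is a summand of a function of many more
variables.

Put $x_j=2b_j-1$ for $j=1,\dots,4$, and add a constant spin $x_0=1$. From now on,
sums and products run over the indices $0,\dots,4$ unless stated otherwise. Let
\[
P_i=\prod_{j\ne i}x_j,\qquad u_i=\sum_{j\ne i}x_j .
\]
Like any function of $x_1,\dots,x_4\in\{\pm1\}$, the function $f$ is a multilinear
polynomial in these variables. The quartic monomial is $P_0$ and the cubic
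monomials are $P_1,\dots,P_4$, so
\begin{equation}
f=q+\sum_i c_iP_i ,\label{eq:general}
\end{equation}
where the $c_i$ are real and $q$ has degree at most 2 in the bits. Lemma 1
quadratizes this sum under one condition on the $c_i$, and Lemma 2 lets us arrange
that condition.

\medskip\hrule\medskip

\noindent\textbf{Lemma 1: Suppose there is an index $m$ such that $c_i\ge|c_m|$
for all $i\ne m$. Then for all $x_0,\dots,x_4\in\{\pm1\}$,}
\begin{equation}
\sum_i c_iP_i=\min_{y=\pm1}\ \sum_i c_i\left(\tfrac12u_i^2+2yu_i+1\right).
\label{eq:formula}
\end{equation}

\noindent\emph{Proof:} The product $P_i$ is $1$, $-1$ or $1$ according as $|u_i|$
is $0$, $2$ or $4$, so $P_i=\frac12u_i^2-2|u_i|+1$. Since $\min_{y=\pm1}yL=-|L|$
for real $L$, it remains to show that
\begin{equation}
\sum_i c_i|u_i|=\Bigl|\sum_i c_iu_i\Bigr| .\label{eq:merge}
\end{equation}
The five spins split between the two signs as 5--0, 4--1 or 3--2. Hence, up to
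order and an overall sign, $(u_0,\dots,u_4)$ is
\[
(4,4,4,4,4),\qquad(4,2,2,2,2)\qquad\text{or}\qquad(2,2,0,0,0).
\]
No two entries have opposite signs, so the two sides of Eq.~\ref{eq:merge} have
the same absolute value. No entry exceeds the sum of the other four, so the left
side is nonnegative:
\[
\sum_i c_i|u_i|\ \ge\ |c_m|\Bigl(\sum_{i\ne m}|u_i|-|u_m|\Bigr)\ \ge\ 0 .
\qquad\square
\]

\medskip\hrule\medskip

\noindent\textbf{Lemma 2: If $\sigma_0,\dots,\sigma_4\in\{\pm1\}$ have product 1,
then replacing every $x_i$ by $\sigma_ix_i$ and every $c_i$ by $\sigma_ic_i$
leaves each term $c_iP_i$ unchanged.}

\smallskip

\noindent\emph{Proof:} The product $P_i$ is multiplied by
$\prod_{j\ne i}\sigma_j=\sigma_i$, and $\sigma_i^2=1$. \hfill$\square$

\medskip\hrule\medskip

\noindent\emph{Proof of Theorem 1:} In Eq.~\ref{eq:general}, choose $m$ so that
$|c_m|$ is smallest. For $i\ne m$ choose $\sigma_i=\pm1$ with $\sigma_ic_i=|c_i|$,
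and then choose $\sigma_m$ so that the five signs have product 1. After the
replacement in Lemma 2, the coefficients satisfy the hypothesis of Lemma 1.
Therefore, with the new spins and coefficients, and with $y=1-2b_a$, the function
$f$ is the minimum over $b_a\in\{0,1\}$ of
\begin{equation}
g=q+\sum_i c_i\left(\tfrac12u_i^2+2yu_i+1\right).\label{eq:g}
\end{equation}
The new spins are the constant $\sigma_0$ and the four functions
$\sigma_j(2b_j-1)$. Thus $y$ and all the $u_i$ have degree at most 1 in the bits,
and $g$ has degree at most 2. \hfill$\square$

\section{Examples}

Write $f$ as a multilinear polynomial in the bits. Let $\alpha$ be the coefficient
of $b_1b_2b_3b_4$, and let $\alpha_i$ be the coefficient of the cubic monomial
that omits $b_i$. Substituting $b_j=(1+x_j)/2$ gives the coefficients in
Eq.~\ref{eq:general}:
\begin{equation}
16c_0=\alpha,\qquad 16c_i=\alpha+2\alpha_i\quad(i=1,\dots,4).\label{eq:convert}
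\end{equation}
Both functions below come from Section III\,C of \cite{DC}, with the variables
renumbered.

\subsection{4-term, 4-variable, degree-4 function}

For
\[
f=4b_1b_2b_3b_4-5b_1b_2b_4-b_1b_3b_4-b_2b_3b_4
\]
we have $16c=(4,2,2,-6,4)$. We take $m=1$ and flip $x_1$ and $x_3$, which gives
$16c=(4,-2,2,6,4)$. Eq.~\ref{eq:g} then expands to
\[
3-3b_1+6b_2-3b_3+5b_4-5b_1b_2+3b_1b_3-5b_1b_4-b_2b_3-b_3b_4
-b_a(3-8b_1+6b_2-4b_3+5b_4).
\]

\subsection{3-term, 4-variable, degree-4 function}

For
\[
f=3b_1b_2b_3b_4-b_1b_3b_4-4b_2b_3b_4
\]
we have $16c=(3,-5,1,3,3)$. Here $m=2$, and flipping $x_1$ and $x_2$ gives
$16c=(3,5,-1,3,3)$. After replacing $b_a$ by $1-b_a$, which does not affect the
minimum, Eq.~\ref{eq:g} expands to
\[
b_1+4b_2+3b_1b_2-b_1b_3-b_1b_4-4b_2b_3-4b_2b_4+b_a(3-4b_1-7b_2+5b_3+5b_4).
\]

\subsubsection*{Previous state-of-the-art}

Dattani and Chau obtain the same two quadratic functions, the first from their
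Lemma 4 and the second from their Lemma 3.

\subsubsection*{Comparison}

\noindent\textbf{Auxiliary variables per function:} Previous (1), Present (1).

\noindent\textbf{Formulas used for these two functions:} Previous (2), Present (1).

\noindent\textbf{Formulas used for all functions:} Previous (4), Present (1).

\noindent\textbf{Choice of flips:} Previous (table of 35 cases), Present (one sign
rule).

\section{Discussion}

\subsection{Relation to the earlier formulas}

If no spin is flipped and $f$ has only cubic and quartic terms in the bits, then
Eq.~\ref{eq:g} expands to the formula in Lemma 1 of \cite{DC}. That polynomial is
therefore due to Dattani and Chau. What is new here is its symmetric form, its
short verification, and the fact that after flipping it covers every function, so
that the other three formulas are not needed.

The hypothesis of our Lemma 1 is equivalent to $c_i+c_j\ge0$ for all $i\ne j$. By
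Eq.~\ref{eq:convert}, this reads
\[
\alpha+\alpha_i\ge0,\qquad\alpha+\alpha_i+\alpha_j\ge0
\qquad(1\le i,j\le4,\ i\ne j).
\]
This region contains all three ranges listed in Lemma 1 of \cite{DC}. It also
contains functions with $\alpha<0$, whereas the table in \cite{DC} is built on the
normalization $\alpha\ge0$. That normalization singles out the quartic
coefficient, and so hides the symmetry among the five terms.

\subsection{Non-uniqueness}

Ties in the choice of $m$ can lead to different quadratizations. In the first
example, choosing $m=2$ exchanges $b_1$ and $b_2$ in the answer. For any choice,
the proof of Lemma 1 shows that the minimum is attained at
$y=-\operatorname{sign}(x_0+\dots+x_4)$. The auxiliary variable thus records the
majority of the five spins after flipping.

\end{document}
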